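# A two-point proof of the convex hull theorem for the Sherali–Adams hierarchy of mixed-integer zero–one relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear mixed-integer zero–one problems with $n$ binary variables and bounded continuous variables. Sherali and Adams showed that their reformulation-linearization technique yields nested relaxations leading from the linear programming relaxation, at level zero, to the convex hull of feasible solutions, at level $n$. We give a short proof of this theorem. At level $n$, an explicit perturbation borrowed from the theory of positive functionals merely rescales the slack of each constraint. It exhibits every point with a fractional zero–one coordinate as the midpoint of two distinct points of the relaxation. The argument needs no change of variables, no decomposition over the $2^n$ binary vectors, no division, and no induction on the variables. It also yields the vertices of the final lifted relaxation, and it covers polynomial constraints in which the bounded continuous variables appear linearly.

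*Key words:* Mixed-integer zero–one problems; Reformulation-linearization technique; Convex hull; Extreme points; Positive functionals

## 1. Introduction

Sherali and Adams [14] extended their hierarchy of relaxations for pure zero–one problems [13] to problems that also have bounded continuous variables. At level $d$, the constraints are multiplied by products of $d$ binary variables or their complements, and the resulting monomials are replaced by new variables. Their main result (Theorems 3.2 and 3.5 of [14]) is that the projected relaxations are valid and nested, and that level $n$ gives the convex hull of feasible solutions. The purpose of the present paper is to prove this result more simply. We move a given point of the level-$n$ relaxation in two opposite directions, and both moves preserve feasibility. A zero–one coordinate with value $a$ moves to $a\pm a(1-a)$, so at an extreme point $a$ is $0$ or $1$.

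The proof in [14] inverts a linear transformation indexed by the subsets of the binary variables, and then splits a linear program into $2^n$ subproblems. Laurent [9] gives an elementary treatment of the pure zero–one case based on the same transformation, and Adams and Sherali [1] treat general discrete variables using Lagrange interpolating polynomials. These arguments assign a weight to each discrete vector, as in the disjunctive formulation of Balas [2].

A second route handles one variable at a time. It goes back to Lovász and Schrijver [10] and to Balas, Ceria and Cornuéjols [3], and is now usually called conditioning; see [7, Proposition 3.1] for a recent statement. Section 4 compares our proof with the shortest forms of both routes that we know.

The perturbation itself is not ours. It is a classical device for showing that extreme normalized positive functionals on an algebra of functions are multiplicative; see Phelps [11] and Bonsall, Lindenstrauss and Phelps [4]. Burgdorf, Scheiderer and Schweighofer [5] use this multiplicativity to simplify proofs of positivity theorems for polynomials, and a similar reweighting appears as the linear tilt of Chen and Eldan [6]. Regarding a linearization as a linear functional is also standard; see, for example, [8]. Our contribution is the observation that this perturbation, applied to the projected relaxation, proves the theorem of [14] in a few lines. We know of no earlier proof along these lines, and we use no result from the papers just mentioned.

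Section 2 defines the relaxations, and Section 3 contains the entire proof of the main theorem. After the comparison in Section 4, Section 5 determines the vertices of the final lifted relaxation. Section 6 treats polynomial constraints and equations.

## 2. Construction of the relaxations

Let $N=\{1,\dots,n\}$ with $n\ge1$, let $m\ge0$, and let $g_1,\dots,g_R$ be affine functions of $(x,y)\in\mathbb R^n\times\mathbb R^m$. With the continuous variables scaled to the unit interval, the feasible region is

$$X=\{(x,y)\in\{0,1\}^n\times[0,1]^m:\ g_r(x,y)\ge0\text{ for }r=1,\dots,R\}.\tag{1}$$

Let $G$ consist of $g_1,\dots,g_R$ and all the functions $x_j$, $1-x_j$, $y_k$, $1-y_k$. The linear programming relaxation of $X$ is

$$Q=\{(x,y):\ g(x,y)\ge0\text{ for all }g\in G\}\subseteq[0,1]^{n+m}.$$

We call $x_j$ and $1-x_j$ the *literals* of index $j$. A *factor of degree $d$* is a product of $d$ literals with distinct indices, the empty product being $1$. For $d\in\{0,\dots,n\}$, the construction of [14] has two steps.

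*Step 1 (Reformulation).* Form the inequality $Fg\ge0$ for each factor $F$ of degree $d$ and each $g\in G$, and simplify it by the rule $x_j^2=x_j$. The products lie in the vector space $V$ with basis

$$x^J=\prod_{j\in J}x_j\quad\text{and}\quad x^Jy_k\qquad(J\subseteq N,\ k=1,\dots,m).$$

Under this rule, $V$ is closed under multiplication by each $x_j$.

*Step 2 (Linearization).* Replace $x^J$ by a variable $w_J$ and $x^Jy_k$ by a variable $v_{Jk}$, where $w_\emptyset=1$, $w_{\{j\}}=x_j$ and $v_{\emptyset k}=y_k$.

To give values to these variables is to give a linear functional $L$ on $V$ with $L(1)=1$, namely $L(x^J)=w_J$ and $L(x^Jy_k)=v_{Jk}$. We identify a lifted point with its functional. The level-$d$ relaxation is then the polyhedron

$$X_d=\{L:\ L(1)=1,\ \ L(Fg)\ge0\text{ for all factors }F\text{ of degree }d\text{ and all }g\in G\}.\tag{2}$$

Its projection onto the original variables is $X_{Pd}=\pi(X_d)$, where

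$$\pi(L)=(L(x_1),\dots,L(x_n),L(y_1),\dots,L(y_m)).$$

This is the system (5a)–(5c) of [14]. The functions $g_r$ give (5a), and $y_k$, $1-y_k$ give (5c). The literals give (5b), that is, $L(F')\ge0$ for all factors $F'$ of degree $\min\{d+1,n\}$. For $d<n$ they also give inequalities $L(F)\ge0$ of degree $d$, each of which is the sum of two inequalities in (5b). Lifted variables that occur in no constraint are left free, which does not affect $X_{Pd}$.

**Example 2.1.** Take $n=m=1$ and $g_1=\frac32-x-y$. Writing $v$ for the linearization of $xy$, the set $X_1$ is given by

$$v\le\tfrac12x,\qquad y-v\le\tfrac32(1-x),\qquad 0\le v\le x,\qquad 0\le y-v\le1-x,\qquad 0\le x\le1.$$

These constraints imply $y\le1-\frac12x$, which cuts off the fractional vertex $(\frac12,1)$ of $Q$.

## 3. The hierarchy and the convex hull property

We use two textbook facts [12]: a coordinate projection of a polyhedron is a polyhedron, and a bounded polyhedron, possibly empty, is the convex hull of its extreme points.

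Validity and nesting come first. The argument for them is the one in [14], in the present notation.

**Theorem 3.1.** *For $X$ as in (1), we have $X_n\subseteq\dots\subseteq X_0$ and*

$$\operatorname{conv}(X)\subseteq X_{Pn}\subseteq\dots\subseteq X_{P0}=Q.$$

*For each $d$, the points of $X_{Pd}$ with binary $x$ are exactly the points of $X$.*

**Proof.** A factor $F$ of degree $d<n$ omits some index $t$, and

$$L(Fg)=L(x_tFg)+L((1-x_t)Fg).\tag{3}$$

Hence $X_{d+1}\subseteq X_d$. Since $L(g)=g(\pi(L))$ for affine $g$, we have $X_{P0}=Q$. For $z\in X$, the evaluation $E_z(p)=p(z)$ lies in $X_n$ and projects to $z$. As $X_{Pn}$ is convex, it contains $\operatorname{conv}(X)$. The last assertion follows from $X\subseteq X_{Pd}\subseteq Q$. □

The next lemma is the key step.

**Lemma 3.2.** *Let $L\in X_n$, $j\in N$ and $a=L(x_j)$, and define*

$$L^\pm(p)=L(p)\pm L\big((x_j-a)p\big)\qquad(p\in V).\tag{4}$$

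*Then $L^+,L^-\in X_n$, their midpoint is $L$, and $L^\pm(x_j)=a\pm a(1-a)$.*

**Proof.** Clearly $L^\pm(1)=1$ and the midpoint is $L$. A factor $F$ of degree $n$ contains $x_j$ or $1-x_j$, so $x_jF=bF$ with $b\in\{0,1\}$. Since $0\le a\le1$ by Theorem 3.1,

$$L^\pm(Fg)=\big(1\pm(b-a)\big)L(Fg)\ge0\qquad\text{for all }g\in G.$$

The last assertion follows from $(x_j-a)x_j=(1-a)x_j$. □

**Example 3.3.** In Example 2.1, formula (4) moves $(x,y,v)$ by $\pm(x-x^2,\ v-xy,\ v-xv)$. It writes the point $(\frac12,\frac34,\frac14)$ of $X_1$ as the midpoint of $(\frac34,\frac58,\frac38)$ and $(\frac14,\frac78,\frac18)$. Neither of these has binary $x$. All that matters is that both lie in $X_1$ and that their $x$-coordinates differ.

The convex hull theorem now follows.

**Theorem 3.4.** *For $X$ as in (1), $X_{Pn}=\operatorname{conv}(X)$.*

**Proof.** By Theorem 3.1, the polyhedron $X_{Pn}$ is bounded and contains $\operatorname{conv}(X)$, and its points with binary $x$ lie in $X$. It therefore suffices to show that its extreme points have binary $x$. Let $\pi(L)$ be an extreme point, with $L\in X_n$, and let $j\in N$ and $a=L(x_j)$. By Lemma 3.2, $\pi(L)$ is the midpoint of the points $\pi(L^+)$ and $\pi(L^-)$ of $X_{Pn}$, so these two points coincide. Comparing their $x_j$-coordinates gives $a(1-a)=0$. □

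## 4. Relationships with earlier proofs

The shortest earlier argument that we know is disaggregation, which can be stated without the inverse transformation of [14]. For $s\in\{0,1\}^n$, let $F_s$ be the factor of degree $n$ that equals $1$ at $s$. Given $L\in X_n$, put $\lambda_s=L(F_s)$ and $u_s=(L(F_sy_k))_{k=1}^m$. Three things must then be verified.

1. The expansions $\sum_sF_s=1$ and $\sum_s sF_s=x$ hold, so that $\sum_s\lambda_s=1$ and $\pi(L)=\sum_s(\lambda_ss,u_s)$.
2. Each $\lambda_s$ is nonnegative, and $\lambda_s=0$ forces $u_s=0$.
3. If $\lambda_s>0$, then $L(F_sg)=\lambda_s\,g(s,u_s/\lambda_s)$ for all $g\in G$, so that $(s,u_s/\lambda_s)\in X$.

Our proof omits all three steps. Of their ingredients it keeps only the identity $x_jF=bF$, for one index $j$. It never constructs a point of $X$, and it treats all constraints alike, so the continuous variables need no separate attention.

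The conditioning argument divides by $a$ and by $1-a$ to form

$$L_1(p)=\frac{L(x_jp)}{a},\qquad L_0(p)=\frac{L((1-x_j)p)}{1-a},$$

with the cases $a=0$ and $a=1$ set aside. It then repeats the operation on the other variables, checking that coordinates already fixed stay fixed. This is the closest relative of our proof: for $0<a<1$, the points $L^\pm$ lie on the segment joining $L_0$ and $L_1$. Extremality removes the repetition, as it does in the proof of [5, Proposition 4.1], and the symmetric step (4) removes the division and the exceptional cases.

In exchange, we rely on the two polyhedral facts stated in Section 3, as [14] also does. Unlike disaggregation, our proof does not display a convex combination representing a given point.

## 5. Vertices of the final lifted relaxation

Lemma 3.2 also gives the description of the vertices of $X_n$ in [14, Theorem 5.3]. For this we need the fact, corresponding to [14, Lemma 5.1], that the lifted variables equal the products they replace when $x$ is binary. This fact was not needed in Section 3.

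**Lemma 5.1.** *Let $0\le D\le n$, and let $L$ be a linear functional on $V$ with $L(1)=1$ and $\pi(L)=(\hat x,\hat y)$, where $\hat x$ is binary.*

(a) *If $L(F)\ge0$ for all factors $F$ of degree $D$, then $L(x^J)=\hat x^J$ for $|J|\le D$.*

(b) *If $L(Fy_k)\ge0$ and $L(F(1-y_k))\ge0$ for all factors $F$ of degree $D$, then $L(x^Jy_k)=\hat x^J\hat y_k$ for $|J|\le D$.*

**Proof.** By (3), each hypothesis also holds for factors of lower degree. The hypothesis of (b) implies that of (a) by addition.

Let $\ell_j$ be the literal of index $j$ that vanishes at $\hat x$, so that $L(\ell_j)=0$, and put $\ell^I=\prod_{i\in I}\ell_i$. Let $1\le|I|\le D$. For $i\in I$, the difference $\ell^{I\setminus\{i\}}-\ell^I$ is a factor of degree $|I|$, so deleting an index does not decrease $L(\ell^I)$. Deleting all but one index $j$ gives $0\le L(\ell^I)\le L(\ell_j)=0$. In case (b), we also get $0\le L(\ell^Iy_k)\le L(\ell^I)=0$.

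Each $x_j$ equals $\hat x_j+\ell_j$ or $\hat x_j-\ell_j$. Hence $x^J-\hat x^J$ is a linear combination of the $\ell^I$ with $\emptyset\ne I\subseteq J$. Applying $L$ to this combination proves (a), and applying $L$ to its product with $y_k$ proves (b). □

**Theorem 5.2.** *The vertices of $X_n$ are exactly the evaluations $E_{(\hat x,\hat y)}$ for which $\hat x$ is binary and $\hat y$ is a vertex of $Y(\hat x)=\{y:(\hat x,y)\in X\}$.*

**Proof.** Since $0\le L(x_j)\le1$ on $X_n$, each binary $\hat x$ defines a possibly empty face

$$\{L\in X_n:\ L(x_j)=\hat x_j\text{ for all }j\in N\}.$$

By Lemma 3.2, every vertex of $X_n$ lies in one of these faces. By Theorem 3.1 and Lemma 5.1 with $D=n$, the face defined by $\hat x$ is the image of $Y(\hat x)$ under the injective affine map $\hat y\mapsto E_{(\hat x,\hat y)}$. The result follows because the vertices of a face are the vertices of $X_n$ that lie in it. □

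## 6. Extensions

The proof of Lemma 3.2 uses the form of the constraints only to obtain $0\le a\le1$. Both extensions given in [14] therefore follow with little further work.

*Extension 1: Polynomial constraints that are linear in the continuous variables*

In (1), let $g_1,\dots,g_R$ be arbitrary elements of $V$. Choose $\delta_1,\delta_2\in\{0,\dots,n\}$ so that $|J|\le\delta_1$ for every monomial $x^J$ occurring in them, and $|J|\le\delta_2$ for every monomial $x^Jy_k$ occurring in them. Following [14], put $D_i=\min\{d+\delta_i,n\}$ and define $X_d$ by $L(1)=1$ and

$$\begin{aligned}
&L(Fg_r)\ge0&&\text{for all }r\text{ and all factors }F\text{ of degree }d,\\
&L(F)\ge0&&\text{for all factors }F\text{ of degree }D_1,\\
&L(Fy_k)\ge0,\quad L(F(1-y_k))\ge0&&\text{for all }k\text{ and all factors }F\text{ of degree }D_2.
\end{aligned}\tag{5}$$

**Theorem 6.1.** *For $g_1,\dots,g_R\in V$ and the relaxations (5),*

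$$\operatorname{conv}(X)=X_{Pn}\subseteq\dots\subseteq X_{P0}.$$

*For each $d$, the points of $X_{Pd}$ with binary $x$ are exactly the points of $X$. Theorem 5.2 also remains valid.*

**Proof.** By (3), each family in (5) implies the same family for factors of lower degree. Thus the sets $X_d$ are nested, every $L\in X_d$ satisfies $L(g_r)\ge0$ and $0\le L(y_k)\le1$, and $X_{Pn}\subseteq[0,1]^{n+m}$. Evaluations at points of $X$ lie in $X_n$, so $\operatorname{conv}(X)\subseteq X_{Pn}$.

Suppose that $L\in X_d$ and that $\pi(L)=(\hat x,\hat y)$ has binary $\hat x$. Since $D_i\ge\delta_i$, Lemma 5.1 gives $g_r(\hat x,\hat y)=L(g_r)\ge0$ for all $r$. Hence $(\hat x,\hat y)\in X$.

For $d=n$, every inequality in (5) has the form $L(Fq)\ge0$ with $q\in V$ and $F$ of degree $n$. The proofs of Lemma 3.2 and Theorems 3.4 and 5.2 now apply unchanged, with the facts just established in place of Theorem 3.1. □

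*Extension 2: Equality constraints*

An equation $h=0$, treated as two inequalities, contributes $L(Fh)=0$ for all factors $F$ of degree $d$. Each such factor is a linear combination of the monomials $x^J$ with $|J|\le d$. Conversely, each such monomial is a sum of factors of degree $d$, by repeated use of $F=x_tF+(1-x_t)F$. These constraints are therefore equivalent to

$$L(x^Jh)=0\qquad\text{for all }J\subseteq N\text{ with }|J|\le d,$$

which is the compact form used in [14]. The set $X_d$ is unchanged, so all the results above hold for this form as well.
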